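# A Trichotomy for Optimal Stable Flows under Monotone Piecewise Linear Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum cost stable flow can be found in polynomial time under Kirchhoff's law. Lin and Nguyen showed that the problem is NP-hard when outflow may be a monotone piecewise linear mapping of inflow. We determine which of these mappings cause the hardness, and how many vertices must use them. Fix a mapping $g$, and let $k$ vertices use $g$ while the others obey Kirchhoff's law. If $g$ is truncated linear with slope 1, the decision problem is polynomial even for unrestricted $k$. For any other $g$ with slopes in $\{0,1,\infty\}$, it is strongly NP-complete but fixed-parameter tractable in $k$. For every remaining $g$, it is polynomial for $k=1$ and NP-complete for $k=2$. In particular, in an acyclic network where just two vertices lose one percent of their inflow, it is NP-complete to decide whether some stable flow saturates a given edge.

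## 1 Introduction

A matching market usually has many stable outcomes. One strength of the theory begun by Gale and Shapley [9] is that a designer can choose among them efficiently. This remains true for Fleiner's stable flows [8], where agents are the vertices of a network and rank their buying and selling contracts. In polynomial time, one can find a cheapest stable flow [4, 8], or one that uses prescribed contracts [3].

These results assume that every agent sells exactly as much as it buys. To model manufacturing and spoilage, Lin and Nguyen [11] let the outflow of a vertex be a monotone piecewise linear (PL) mapping of its inflow. They show that a stable flow can still be found in polynomial time, but that minimizing cost is NP-hard.

Their hard instances have an unrestricted number of vertices with multipliers, and the reduction chooses the multipliers. A supply chain may instead have a few plants with a given technology, surrounded by many traders. We therefore ask: *which technologies make the choice of a stable flow hard, and how many plants does it take?*

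There are three kinds of PL mappings. A *shift* is a truncated linear mapping of slope 1. A *step mapping* is any other mapping with slopes in $\{0,1,\infty\}$. All remaining mappings are *skew*. The table gives the complexity of deciding whether some stable flow meets a budget, when at most $k$ vertices use a fixed mapping $g$ and the others obey Kirchhoff's law. Here $m$ is the number of edges. In the bounds involving $U$, capacities are multiples of $1/U$ and at most $U$.

| $g$ | Algorithms | Hardness | Excluded under ETH |
|---|---|---|---|
| shift | polynomial for unrestricted $k$ | | |
| step | $2^{O(k)}\,\mathrm{poly}$ | strongly NP-complete for unrestricted $k$ | $2^{o(k)}\,\mathrm{poly}$ |
| skew | polynomial for $k=1$; $h(k)(mU)^{O(k)}\,\mathrm{poly}$ in general | NP-complete for $k=2$ | $h(k)(mU)^{o(k)}\,\mathrm{poly}$, for any $h$ |

ETH is the Exponential Time Hypothesis [10]: for some $\eta>0$, 3-SAT on $n$ variables has no $O(2^{\eta n})$ algorithm.

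The last row is the main result, and it does not need a common mapping. One vertex with an arbitrary PL mapping, given in the input, is tractable. Two vertices with any two fixed skew mappings are not. The reason is that a single vertex sees the rest of the network as a polygonal line with $O(m)$ segments. Two vertices can carry a number and its complement, and Kirchhoff vertices can read all the digits of such a pair.

Section 2 sets up the model. Section 3 gives two reductions to Kirchhoff's law, and Section 4 derives the algorithms. Section 5 proves the lower bounds with a single construction. The longer proofs and two examples are in the appendix.

### Related Work

The closest result is the hardness theorem of [11], which rests on that of Dean and Swar [5] for generalized stable allocation. Neither statement bounds the number of multipliers or fixes their values. En and Faenza [7] prove that minimum cost stable matching is NP-hard for general path-independent choice functions. Besting, Hoefer and Huth [2] find clearing states within prescribed ranges in financial networks without default costs, another setting in which flow is conserved. We know of no earlier classification of optimal stable flow by the mappings or by the number of vertices using them.

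Several of our tools are borrowed. The classical optimization algorithm is due to Fleiner [8] and Dean and Munshi [4], and we impose bounds by the edge splitting of Cseh and Matuschke [3]. The potentials of Section 4 are a version of cutoffs in matching markets [1], and we move them by the proposal and refusal pointers of [3, 4]. In Section 5, sending information backwards by displacing flow follows the idea of Fleiner's reduction. Carrying a value with its complement is the dual-rail device of circuit complexity. Encoding exponentially many choices in one flow value is familiar from parametric flows [6].

## 2 Preliminaries

### 2.1 Generalized Stable Flow

We use the model of [11]. A network is a loopless digraph on $V\cup\{s,t\}$ with $m$ edges and rational capacities $c\ge0$. No edge enters $s$ or leaves $t$. Each $v\in V$ is reachable from $s$, can reach $t$, and strictly ranks its incoming edges and, separately, its outgoing edges. We allow parallel edges, since subdividing an edge does not change the stable flows. We write poly for a polynomial in the input length whose degree is independent of $k$.

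**Definition 2.1.** The graph $\Gamma$ of a *PL mapping* is a polygonal curve that starts at the origin, is nondecreasing in both coordinates, and ends in a ray of positive finite slope. It is given by its rational breakpoints and final slope. Its *pieces* are its maximal straight parts, each including its first point and excluding its last. A piece is *horizontal*, *vertical*, *diagonal* (slope 1), or otherwise *skew*.

A mapping is a *shift* if it is a diagonal ray, possibly preceded by one horizontal or vertical piece. It is *skew* if it has a skew piece. Otherwise it is a *step mapping*.

Each $v\in V$ has a curve $\Gamma_v$. A *Kirchhoff vertex* has the curve $y=x$, and a *Kirchhoff network* has only such vertices. Write $x_v$ and $y_v$ for the inflow and outflow of $v$. A flow $f$ is *feasible* if $0\le f\le c$ and $(x_v,y_v)\in\Gamma_v$ for all $v\in V$. We say that $v$ is *on* the piece containing $(x_v,y_v)$. An edge is *used* if it has positive flow, and *empty* otherwise.

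**Definition 2.2** ([11]). A walk $e_1,\dots,e_\ell$ *blocks* a feasible flow $f$ if:

1. There are numbers $0\le r_i\le c(e_i)-f(e_i)$, not all zero, such that $(x_v+r_{i-1},y_v+r_i)\in\Gamma_v$ for $i=2,\dots,\ell$, where $v$ is the tail of $e_i$.
2. The tail of $e_1$ is $s$ or prefers $e_1$ to a used outgoing edge.
3. The head of $e_\ell$ is $t$ or prefers $e_\ell$ to a used incoming edge.

A feasible flow without a blocking walk is *stable*.

The numbers $r_i$ can be eliminated. Call $e=uv$ *open at its tail* if $u=s$, or $u$ is on a vertical piece, or $u$ prefers $e$ to a used outgoing edge. Call it *open at its head* if $v=t$, or $v$ is on a horizontal piece, or $v$ prefers $e$ to a used incoming edge. An *open walk* is a walk of unsaturated edges whose first edge is open at its tail and whose last edge is open at its head.

**Lemma 2.1.** *A feasible flow is stable if and only if it has no open walk. No interior vertex of a shortest open walk is on a horizontal or vertical piece.*

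**Proof.** Given a blocking walk, take a maximal run of positive entries $r_i,\dots,r_j$. Its edges are unsaturated. If $i=1$, then $e_i$ is open at its tail by condition 2. If $i>1$, then $r_{i-1}=0<r_i$, so the tail of $e_i$ is on a vertical piece. Symmetrically, $e_j$ is open at its head.

Conversely, take a shortest open walk. An interior vertex on a vertical or horizontal piece would let us start or end the walk there. So all interior vertices are on pieces of positive finite slope, and a small $r_1>0$ propagates to numbers satisfying condition 1. If condition 2 fails, the first vertex is on a vertical piece, and we prepend a path from $s$ with entries zero. If condition 3 fails, we likewise append a path to $t$. ∎

The *cell* of a stable flow $f$ is the set of feasible flows that keep every vertex on the same piece, every empty edge empty, and every saturated edge saturated. By Lemma 2.1, all flows in the cell are stable. A cell is described by a linear system of polynomial size, with at most one strict inequality per vertex.

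### 2.2 The Optimal Stable Flow Problem

**Definition 2.3** ([11]). Given a network, rational prices $p\ge0$ and a rational budget $B$, the *optimal stable flow problem* (OSF) asks whether some stable flow has $\sum_e p(e)f(e)\le B$.

OSF is in NP. We guess the pieces and the empty and saturated edges, check that there is no open walk, and solve a linear system. The same holds for the *forced edge problem*, which asks whether some stable flow saturates a given edge.

**Theorem 2.1** ([8, 4]; see [3, Section 1]). *In a Kirchhoff network with rational prices of arbitrary sign, a minimum cost stable flow can be found in polynomial time.*

**Corollary 2.1.** *In a Kirchhoff network, one can decide in polynomial time whether some stable flow meets a budget and given lower and upper bounds on its edge values. The upper bounds may be strict.*

The bounds only select among stable flows and do not affect which walks block. The routine proof is in Appendix A. Example 1 in Appendix E shows why we need strict bounds.

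## 3 Reductions to Kirchhoff's Law

Each reduction replaces one vertex. The other vertices may have arbitrary mappings, so the reductions can be applied repeatedly.

### 3.1 From a Shift to a Kirchhoff Vertex

Let $v$ have a shift whose first piece is vertical, of length $b$. Make $v$ a Kirchhoff vertex and add an edge $e_0=sv$ of capacity $b$, ranked first. If the first piece is horizontal, add $e_0=vt$ instead.

**Lemma 3.1.** *Deleting $e_0$ is a bijection from the stable flows of the new network to those of the old one.*

**Proof.** We treat the vertical case, as the other is symmetric. A feasible flow of the old network extends by $f(e_0)=y_v-x_v$. Then $e_0$ is unsaturated exactly when $v$ is on the vertical piece, and in that case $x_v=0$. Every stable flow of the new network is such an extension: if $e_0$ were unsaturated while another edge into $v$ was used, $e_0$ alone would be an open walk.

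In an extension, $e_0$ alone is not an open walk. Deleting an initial $e_0$ turns a new open walk into an old one. An old open walk remains open, after prepending $e_0$ if it starts at $v$ and $v$ is on the vertical piece. ∎

### 3.2 From a Piece to Kirchhoff Vertices

Let $P$ be a non-skew piece of $\Gamma_v$, or any single point of $\Gamma_v$. Let $(x_0,y_0)$ be its first point. We *pin $v$ to $P$* as follows.

1. Replace $v$ by Kirchhoff vertices $v^-$ and $v^+$. They inherit its incoming and outgoing edges respectively, with their rankings.
2. Add $v^-t$ of capacity $x_0$ and $sv^+$ of capacity $y_0$. Rank both first, and impose bounds requiring them to be saturated.
3. Add an edge $e^*$, ranked last, with capacity exceeding the total capacity of the edges at $v$. It is $sv^+$ if $P$ lies in a vertical piece, $v^-t$ if $P$ lies in a horizontal piece, and $v^-v^+$ otherwise.
4. If $P$ is a point, require $f(e^*)=0$. If $P$ is a bounded piece of length $\rho$ in the maximum norm, require $f(e^*)<\rho$.

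**Lemma 3.2.** *Restriction to the old edges is a bijection from the new stable flows that satisfy the bounds to the old stable flows with $(x_v,y_v)\in P$.*

**Proof.** The statement for feasible flows is immediate, with $f(e^*)$ measuring the position along $P$. In these flows, $e^*$ is the only unsaturated new edge. It is open at its tail only if that tail is $s$, and open at its head only if that head is $t$. So deleting $e^*$ from a new open walk leaves an old open walk.

Conversely, a shortest old open walk has $v$ as an interior vertex only if $e^*=v^-v^+$, by Lemma 2.1. In that case, insert $e^*$ at each interior visit. If $e^*=sv^+$ and the walk starts at $v$, prepend $e^*$. If $e^*=v^-t$ and the walk ends at $v$, append $e^*$. The result is a new open walk. ∎

In both reductions, added edges have price zero.

## 4 Algorithms for Optimal Stable Flow

### 4.1 The Network Seen from One Vertex

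A vertex cannot be pinned to a whole skew piece. However, if it is the only non-Kirchhoff vertex, few points of that piece can occur.

**Theorem 4.1.** *Suppose every vertex of $V$ except $w$ is a Kirchhoff vertex. In polynomial time one can compute at most $5m+1$ segments, each horizontal, vertical, diagonal or a point, whose union contains $(x_w,y_w)$ for every stable flow.*

The proof is in Appendix B, and its plan is as follows. A stable flow is described by one number $z_v$ per vertex, recording how much capacity $v$ refuses from the bottom of a preference list. Given $z_w$, conservation at the other vertices determines $(x_w,y_w)$. We can raise $z_w$ through its whole range without lowering any other $z_v$. Each edge therefore changes its behavior only a bounded number of times.

### 4.2 Analysis

**Theorem 4.2.** *Suppose at most one vertex has a skew mapping. Let $X$ be the set of vertices with step mappings, and let $K_v$ be the number of pieces of $\Gamma_v$. Then OSF can be decided in time $\mathrm{poly}\cdot\prod_{v\in X}K_v$. The mappings may be part of the input.*

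**Proof.** Remove all shifts by Lemma 3.1. Enumerate a piece for each $v\in X$ and pin $v$ to it. If there is no skew mapping, apply Corollary 2.1.

Otherwise one non-Kirchhoff vertex $w$ remains. Apply Theorem 4.1 to the current network, ignoring the bounds. Each skew piece of $\Gamma_w$ meets each segment in at most one point. These points, together with the non-skew pieces of $\Gamma_w$, form $O(mK_w)$ sets that cover $(x_w,y_w)$ for all stable flows. Pin $w$ to each set in turn and apply Corollary 2.1 with all the bounds. By Lemma 3.2, the answer is yes exactly when one of these calls succeeds. ∎

For a fixed number of vertices sharing a fixed mapping, there is a pseudo-polynomial algorithm.

**Theorem 4.3.** *Fix a PL mapping $g$. Suppose $k$ vertices use $g$, the others are Kirchhoff vertices, and all capacities are multiples of $1/U$ and at most $U$, for a given integer $U$. Then OSF can be decided in time $h(k)(mU)^{O(k)}\,\mathrm{poly}$, for a computable function $h$.*

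Appendix C proves this by bounding the denominators at the corners of a cell.

## 5 Hardness of Optimal Stable Flow

### 5.1 Amplifiers

**Definition 5.1.** Let $x_0,y_0\ge0$, $a>1$ and $W>0$ be rational, and let $R$ be $[0,W]$ or $\{0,W\}$. These data form an *amplifier with range $R$* for a mapping if one of the following holds.

1. *Steep case:* for all $r\in R$, the point $(x_0+r/a,\;y_0+r)$ lies on a non-vertical piece.
2. *Shallow case:* for all $r\in R$, the point $(x_0+r,\;y_0+r/a)$ lies on a non-horizontal piece.

In the steep case, a change in supply causes a larger change in output. In the shallow case, a change in demand causes a larger change in input.

**Lemma 5.1.** *A skew mapping has an amplifier with range $[0,W]$ for every sufficiently small rational $W>0$. A step mapping has an amplifier with range $\{0,W\}$ for some $W$.*

**Proof.** For a skew piece, let $(x_0,y_0)$ be its first point, and let $a$ be the larger of its slope and the reciprocal.

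A step mapping has a vertical piece with $x>0$ or a horizontal piece with $y>0$. Otherwise only its first piece could be non-diagonal, and it would be a shift. Suppose a vertical piece runs from $(x_1,y_1)$ to $(x_1,y_2)$ with $x_1>0$. Choose a rational point $(x_0,y_0)$ on the preceding piece with $0<x_1-x_0<y_2-y_1$. Then $W=y_2-y_0$ and $a=W/(x_1-x_0)$ give a steep amplifier. The horizontal case is symmetric and gives a shallow one. ∎

### 5.2 From 3-SAT to OSF

Let $\varphi$ have $n$ variables and $D\ge1$ clauses, each with one to three distinct literals. Divide the variables into groups of size $\nu$, padding with unused variables.

Fix mappings $g^0,g^1$ with amplifiers that have the same $W$ and factors $a_0,a_1$. If $\nu>1$, we require both ranges to be $[0,W]$. Fix an integer $\lambda\ge2$ with $3/(\lambda-1)\le1-1/a_\sigma$ for $\sigma=0,1$. Define
$$\delta=\frac{W}{(D+1)(\lambda+\dots+\lambda^\nu)},\qquad b_i=(D+1)\delta\lambda^i,\qquad L_i=b_1+\dots+b_i.$$
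Thus $L_0=0$ and $L_\nu=W$. Both $L_{i-1}$ and $(D+1)\delta$ are at most $b_i/(\lambda-1)$, so
$$2L_{i-1}+(D+1)\delta+b_i/a_\sigma\le b_i.\tag{1}$$

The network has shared vertices $d$, $o$, and one vertex $\gamma$ for each clause. Each group has its own vertices
$$u_i^\sigma,\quad h_i,\quad p^\sigma,\quad q^\sigma,\quad w^\sigma\qquad(1\le i\le\nu,\ \sigma\in\{0,1\}).$$
The vertex $u_i^\sigma$ represents the literal "the $i$th variable of the group equals $\sigma$". The vertex $w^\sigma$ uses $g^\sigma$, and all others are Kirchhoff vertices. Edges of capacity zero are omitted, and unspecified rankings are arbitrary. Below, $x_0$ and $y_0$ refer to amplifier $\sigma$.

The outgoing edges of $u_i^\sigma$, from best to worst, are:

1. A *toll edge* to $t$. Its capacity is $L_i$ if $i<\nu$. If $i=\nu$, it is $y_0$ in the steep case and $0$ in the shallow case.
2. A *low edge* to $u_{i-1}^\sigma$, of capacity $L_{i-1}$.
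3. A *block* of edges with total capacity $b_i-L_{i-1}$, in this order:
   - a *guard edge* to $h_i$, of capacity $\delta$;
   - an edge of capacity $\delta$ to each clause containing the literal;
   - a *cross edge* to $u_{i-1}^{1-\sigma}$, of capacity $L_{i-1}$;
   - a *feedback edge* to $p^\sigma$, of capacity $b_i/a_\sigma$;
   - an edge to $t$ with the remaining capacity, which is nonnegative by (1).
4. A *high edge* to $u_{i-1}^\sigma$, of capacity $L_{i-1}$.

The following edges test the assignment:

1. Each $h_i$ has edges $h_it\succ h_io$, both of capacity $\delta$.
2. Each clause $\gamma$ has edges $\gamma d\succ\gamma t$, of capacities $\delta$ and $2\delta$.
3. The edges $do$, $so$ and $ot$ have capacity $D\delta$. The vertex $o$ ranks all edges $h_io$ first, then $do$, then $so$.

Finally, we connect each amplifier. We drop the index $\sigma$ and let $H=x_0+y_0+W$.

1. *Steep case.* Set $c(sq)=x_0+W/a$ and $c(pt)=W/a$. Add $qp$, $qw$ and $wu_\nu$, of capacity $H$. The vertex $q$ prefers $qp$, and $p$ ranks $qp$ last.
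2. *Shallow case.* Set $c(sq)=x_0+W$ and $c(pt)=y_0+W/a$. Add $qw$, $wp$ and $qu_\nu$, of capacity $H$. The vertex $q$ prefers $qw$, and $p$ ranks $wp$ last.

The edge $so$ and all edges $h_io$ have price 1. Other prices are zero. The network is acyclic, as the order $s,q,w,u_\nu,\dots,u_1,h,\gamma,p,d,o,t$ shows.

**Theorem 5.1.** *The following are equivalent: (i) $\varphi$ is satisfiable; (ii) some stable flow saturates $do$; (iii) some stable flow has cost zero.*

Appendix D gives the proof. In the intended flow, $u_\nu^\sigma$ receives, beyond its toll, the sum $\xi^\sigma$ of the weights $b_i$ of the variables set to $\sigma$. Each level reads one digit, using the other chain to remove it. The feedback edges return the smaller amount $\xi^\sigma/a_\sigma$ to $p^\sigma$. This displaces flow at $p^\sigma$, and the amplifier turns the displacement back into $\xi^\sigma$. Example 2 traces a small case.

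### 5.3 Analysis

**Corollary 5.1.** *Fix two skew mappings, possibly equal. OSF and the forced edge problem are NP-complete on acyclic networks in which two vertices use these mappings and all others are Kirchhoff vertices. For OSF this holds with prices in $\{0,1\}$ and budget zero.*

**Proof.** Choose a common $W$ by Lemma 5.1 and take one group, so that $\nu=n$. All numbers have $O(n+\log D)$ bits. Apply Theorem 5.1. ∎

Since the budget is zero, no polynomial time algorithm approximates the cost on these networks within any finite factor, unless P = NP.

**Corollary 5.2.** *Fix a PL mapping $g$ that is not a shift. Consider acyclic networks in which at most $k$ vertices use $g$ and the others are Kirchhoff vertices.*

1. *For unrestricted $k$, OSF is strongly NP-complete. Under ETH it has no $2^{o(k)}\,\mathrm{poly}$ algorithm.*
2. *If $g$ is skew, then under ETH it has no $h(k)(mU)^{o(k)}\,\mathrm{poly}$ algorithm for any $h$, where $U$ is as in Theorem 4.3.*

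**Proof.** Use the same amplifier for $\sigma=0,1$. All capacities are integer combinations of $\delta$, $\delta/a$, $x_0$ and $y_0$, and are bounded by a constant. So we may take $U=O(D\lambda^\nu)$.

For part 1, take $\nu=1$. Then $k=2n$ and $U=O(D)$.

For part 2, fix an even $k$ and take $\nu=\lceil2n/k\rceil$. Then $mU\le2^{O(n/k)}n^{O(1)}$, with constants independent of $k$. For any $\eta>0$ and sufficiently large fixed $k$, the supposed algorithm would decide 3-SAT in time $O(2^{\eta n})$. ∎

Theorems 4.2 and 4.3, with these corollaries, prove all entries of the table in Section 1. Theorem 4.2 and Corollary 5.1 also settle the case of different mappings.

**Corollary 5.3.** *Fix a finite list of PL mappings, with repetitions allowed. Consider networks in which each entry is assigned to at most one vertex and all remaining vertices are Kirchhoff vertices. OSF is polynomial if at most one entry is skew, and NP-complete otherwise.*

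## 6 Conclusion

Unless P = NP, shifts are the only monotone PL mappings that can be used freely alongside Kirchhoff's law without losing efficient optimization over stable flows. Jumps and plateaus can be handled at a cost exponential in the number of vertices that have them. Slopes other than $0$, $1$ and $\infty$ can be handled at one vertex, but are already NP-hard at two, however close to 1 they are.

Our two-vertex instances need exponentially large ratios between capacities, as Theorem 4.3 suggests. We leave open which restrictions on the graph make the two-vertex problem polynomial for arbitrary capacities.

# Appendix

## A Proof of Corollary 2.1

In a Kirchhoff network, cells are faces of the flow polytope. Suppose a solution exists. Over its cell, maximize a common slack $\varepsilon\le1$ in the strict bounds, subject to the budget and the other bounds. This linear program has polynomial size and a positive optimum. The optimum is therefore at least a number $2^{-\mathrm{poly}}$ computable from the input length. Subtracting that number from the strict bounds lets us make them weak.

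So assume the bounds are $l\le f\le u$, with $0\le l\le u\le c$. Following [3, Section 4.1], replace each edge by three parallel copies with its price and with capacities $l$, $u-l$ and $c-u$. Rank the copies consecutively, in this order, at both ends. A stable flow fills them in order, because an unsaturated copy preceding a used copy is an open walk. Summing over copies therefore identifies the stable flows of the two networks.

Let the *violation* be the unused capacity on first copies plus the flow on third copies. It is a nonnegative affine function, and on stable flows it vanishes exactly when the bounds hold. Let $\Delta$ be a common denominator of the new capacities. By total unimodularity, the violation at a vertex of the flow polytope is zero or at least $1/\Delta$.

Use Theorem 2.1 to minimize the cost plus $M$ times the violation, where $M>2\Delta\sum_e|p(e)|c(e)$. Every stable flow is a convex combination of stable vertices of the polytope. Hence, if some stable flow has zero violation, every optimum has zero violation and is cheapest among such flows. ∎

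## B Proof of Theorem 4.1

Let $C$ be the total capacity, and give $s$ and $t$ arbitrary rankings. For $e=uv$, let $\alpha_e$ be the total capacity of $e$ and the outgoing edges that $u$ ranks below it. Define $\beta_e$ likewise from the incoming edges of $v$. For a vector $z$ of vertex potentials, put
$$A_e=\alpha_e+z_u,\qquad B_e=\beta_e-z_v,\qquad f_z(e)=\max\{0,\min\{c(e),A_e,B_e\}\}.$$
Call $z$ *balanced* if $f_z$ is conserved at every vertex of $V\setminus\{w\}$.

**Step 1. Every stable flow $f$ equals $f_z$ for some $z$ with $z_s=z_t=0$ and $|z_v|\le C$ for all $v$.**

Call an edge *reached* if it ends a walk of unsaturated edges whose first edge is open at its tail. By Lemma 2.1, no reached edge is open at its head. Let $S$ be the set of heads of reached edges, so $S\subseteq V$. Define $z$ as follows.

- For $v\in S$, let $z_v=\beta_e-f(e)$, where $e$ is its worst used incoming edge. If there is none, let $z_v=C$.
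- For $v\in V\setminus S$, let $z_v=f(e)-\alpha_e$, where $e$ is its worst used outgoing edge. If there is none, let $z_v=-C$.

Let $\bar A_e$ and $\bar B_e$ be the truncations of $A_e$ and $B_e$ to $[0,c(e)]$, so that $f_z(e)=\min\{\bar A_e,\bar B_e\}$.

Consider $e=uv$. If $u\in S\cup\{s\}$, then $z_u\ge0$ and $\bar A_e=c(e)$. Otherwise $\bar A_e=c(e)$ when $u$ prefers $e$ to a used outgoing edge, and $\bar A_e=f(e)$ when it does not. Thus $\bar A_e\ge f(e)$, and strict inequality implies that $e$ is reached.

Symmetrically, $\bar B_e\ge f(e)$, and strict inequality implies that $v\notin S$ or that $e$ is open at its head. Neither is possible for a reached edge. So the two inequalities are not both strict, and $f_z(e)=f(e)$. In particular, $z$ is balanced.

**Step 2. Balanced vectors $z,z'$ that agree at $s$, $t$ and $w$ give the same flow on every edge at $w$.**

Let $Z=\{v:z_v>z'_v\}$. By monotonicity, $f_z\ge f_{z'}$ on edges leaving $Z$, and $f_z\le f_{z'}$ on edges entering $Z$. Both flows have zero net outflow from $Z$, so equality holds on all these edges. The same applies to $\{v:z_v<z'_v\}$. An edge at $w$ either crosses one of these two cuts or has $z=z'$ at both ends. This proves the claim.

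It now suffices to construct one balanced vector with $z_s=z_t=0$ for each $z_w\in[-C,C]$.

**Step 3. Pointers.**

When potentials only increase, each of the five conditions
$$A_e\ge0,\qquad A_e\ge c(e),\qquad A_e\ge B_e,\qquad B_e\le c(e),\qquad B_e\le0\tag{2}$$
can only change from false to true. Call $e$ *rising* if $0\le A_e<\min\{c(e),B_e\}$, and *falling* if $0<B_e\le\min\{c(e),A_e\}$. These states are determined by (2). While no condition changes, $f_z(e)$ equals $A_e$ on a rising edge and $B_e$ on a falling edge. On every other edge it is constant.

If $e$ leaves $v$ and is rising, then $z_v\in[-\alpha_e,-\alpha_e+c(e))$. If $e$ enters $v$ and is falling, then $z_v\in[\beta_e-c(e),\beta_e)$. For fixed $v$, all these intervals are disjoint. So $v$ has at most one such edge, and we say that $v$ *points to* its other end.

While no condition changes, raising $z_v$ by $\eta$ moves $\eta$ units of excess (inflow minus outflow) from $v$ to the vertex it points to. If $v$ has no pointer, no flow changes. The effects of simultaneous raises add.

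**Step 4. The sweep.**

Start with $z_t=0$ and all other potentials equal to $-C$. Then $f_z=0$, so $z$ is balanced. In the first phase the *driver* is $s$, with target potential $0$. In the second phase it is $w$, with target $C$.

In each step, follow pointers from the driver until one of the following happens.

1. We arrive at $s$, $t$ or $w$ after at least one move. Select the driver and all intermediate vertices.
2. We are at a vertex with no pointer, possibly the driver. Select only that vertex.
3. We close a cycle within $V\setminus\{w\}$. Select the vertices of the cycle.

Raise the selected potentials at the same rate, until a condition in (2) becomes true or the driver reaches its target. By Step 3, $z$ stays balanced in all three cases.

Each step ends. This is clear if the driver is selected. A selected vertex with a pointer eventually leaves the corresponding interval of Step 3. It remains to consider a vertex $v$, other than the driver, selected in case 2. We arrived at $v$ along a rising edge into $v$, or along a falling edge out of $v$. In the latter situation $v$ has positive outflow, and hence a used incoming edge. Either way, some edge into $v$ has $B_e>0$, and raising $z_v$ eventually makes $B_e\le0$.

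This argument also shows that no potential exceeds $C$. There are $5m$ conditions, so each phase has at most $5m+1$ steps. Each step length solves a linear equation with coefficient 1 or 2, so a common denominator at most doubles per step. The sweep therefore takes polynomial time.

In the second phase, flows at $w$ change only in case 1. For a step of length $\eta$, the first pointer changes $(x_w,y_w)$ by $(0,\eta)$ or $(-\eta,0)$. If the last pointer returns to $w$, it adds $(\eta,0)$ or $(0,-\eta)$. The total change is horizontal, vertical, $\pm(\eta,\eta)$, or zero.

Thus $(x_w,y_w)$ traces at most $5m+1$ segments of the required kinds as $z_w$ runs through $[-C,C]$. By Steps 1 and 2, they cover all stable flows. ∎

## C Proof of Theorem 4.3

Let $X$ be the set of the $k$ vertices using $g$. We may assume $k\ge1$. The *profile* of a flow is $(x_v,y_v)_{v\in X}$. By pinning each vertex of $X$ to a point and applying Corollary 2.1, we can test any given rational profile in polynomial time. So it suffices to list enough profiles.

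Suppose $f$ is stable and costs at most $B$. Let $Q$ be the polytope obtained from its cell by making the strict inequalities weak. Treat $x_v$ and $y_v$, for $v\in X$, as additional variables. Apart from bounds on single variables, $Q$ has two kinds of constraints:

1. The conservation equations and the equations defining $x_v$ and $y_v$. These are rows of the incidence matrix of the network with each $v\in X$ split, so they form a totally unimodular matrix.
2. For each $v\in X$, the equation of a line in $x_v,y_v$. Its coefficients can be taken to be integers of absolute value at most a constant $A$ depending on $g$.

Expanding linearly in the $k$ rows of the second kind shows that every subdeterminant has absolute value at most $(2A)^k$. By Cramer's rule, all vertices of $Q$ have coordinates in $\frac1{\Delta U}\mathbb Z$, for a computable integer $\Delta$ depending only on $k$ and $g$.

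Let $f_0$ be a cheapest vertex of $Q$. If its cost equals $B$, replace $Q$ by its optimal face, which still contains $f$. For each $v\in X$, choose a vertex of $Q$ satisfying the strict inequality of $v$, or any vertex if $v$ has no such inequality. This is possible because $f\in Q$ satisfies all the strict inequalities. Let $f_1$ be the average of these $k$ vertices.

For $0<\varepsilon\le1$, the flow $(1-\varepsilon)f_0+\varepsilon f_1$ satisfies every strict inequality. It lies in the cell of $f$, so it is stable. If $f_0$ costs $B$, so does this flow. Otherwise the cost of $f_0$ is below $B$ by at least $2^{-\mathrm{poly}}$, because $f_0$ has polynomial encoding length. All feasible flows cost at most $2^{\mathrm{poly}}$. Hence a single $\varepsilon=2^{-\mathrm{poly}}$, computable in advance, keeps the cost at most $B$.

The profiles of $f_0$ and $f_1$ lie on the grid of spacing $1/(k\Delta U)$ in $[0,mU]^{2k}$. We test $(1-\varepsilon)\pi_0+\varepsilon\pi_1$ for all pairs $\pi_0,\pi_1$ of grid points, discarding profiles that are not on the curves. There are at most $(k\Delta mU^2+1)^{4k}$ tests. ∎

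## D Proof of Theorem 5.1

**(ii) ⇔ (iii).** Every stable flow saturates $ot$. Otherwise $so$ is also unsaturated, and $(s,o,t)$ is an open walk. So every stable flow costs $D\delta-f(do)$.

**(ii) ⇒ (i).** Suppose $f$ is stable and saturates $do$. Since $c(ot)=c(do)$, each edge $h_io$ is empty. It is open at its head, because $o$ prefers it to $do$.

Call a literal *chosen* if its guard edge is saturated. The outflow of $h_i$ is at most $\delta$, so two opposite literals are never both chosen.

All edges $\gamma d$ are saturated, so each clause receives flow from some $u_i^\sigma$. That vertex prefers its guard edge to the clause edge. If the guard edge were unsaturated, $(u_i^\sigma,h_i,o)$ would be an open walk. Thus every clause contains a chosen literal, and $\varphi$ is satisfiable.

**(i) ⇒ (ii).** Fix a satisfying assignment. In each group, let $\xi_i^\sigma$ be the sum of $b_j$ over those $j\le i$ for which variable $j$ equals $\sigma$. Then $0\le\xi_i^\sigma\le L_i$. Let $u_i^\sigma$ saturate its toll edge and send a further $\xi_i^\sigma$ units, filling its edges in order of preference. There are two cases.

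- If its literal is false, then $\xi_i^\sigma=\xi_{i-1}^\sigma$. This amount fits on the low edge, and all later edges are empty.
- If its literal is true, then $\xi_i^\sigma=b_i+\xi_{i-1}^\sigma$. The low edge and the whole block are saturated, and the high edge carries $\xi_{i-1}^\sigma$.

Let $i\ge2$. In the first case, $u_{i-1}^\sigma$ also receives $L_{i-1}$ on the cross edge from the opposite literal. In the second case, that cross edge is empty. In both cases its inflow is $L_{i-1}+\xi_{i-1}^\sigma$, which equals its outflow.

Now drop $\sigma$ and write $\xi=\xi_\nu$. The feedback edges bring $\xi/a$ to $p$. Saturate $sq$ and $pt$, and set
$$\begin{aligned}
\text{steep:}\quad&f(qp)=(W-\xi)/a,&&f(qw)=x_0+\xi/a,&&f(wu_\nu)=y_0+\xi;\\
\text{shallow:}\quad&f(qw)=x_0+W-\xi,&&f(wp)=y_0+(W-\xi)/a,&&f(qu_\nu)=\xi.
\end{aligned}$$
Flow is conserved at $p$, $q$ and $u_\nu$. Both $\xi$ and $W-\xi$ lie in the range of the amplifier, since $\xi\in\{0,W\}$ when $\nu=1$. So $w$ is on a non-vertical piece in the steep case, and on a non-horizontal piece in the shallow case.

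Each $h_i$ receives exactly $\delta$ and sends it to $t$. Each clause receives between $\delta$ and $3\delta$, sends $\delta$ to $d$, and sends the rest to $t$. Saturate $do$ and $ot$, and leave $so$ empty. The resulting flow is feasible.

To prove stability, we find the unsaturated edges that are open at their tails. The Kirchhoff vertices $u_i^\sigma$, $h_i$, $\gamma$, $p^\sigma$, $d$ and $o$ fill their outgoing edges in order, so no such edge leaves them. The edges $sq$ are saturated. The second choice of $q$ is not open at its tail. In the steep case neither is $wu_\nu$, because $w$ is not on a vertical piece.

An open walk must therefore start with $so$, with $qp$ in a steep amplifier, or with $qw$ or $wp$ in a shallow amplifier. Since $ot$ and $pt$ are saturated, it uses only these edges. But none of them is open at its head. The edges $so$, $qp$ and $wp$ are ranked last by Kirchhoff vertices. In the shallow case, $qw$ is the only edge into $w$, and $w$ is not on a horizontal piece. By Lemma 2.1, the flow is stable. ∎

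## E Examples

**Example 1 (a cheapest stable flow need not exist).** Let $\Gamma_w$ run diagonally to $(1,1)$, vertically to $(1,2)$, and then diagonally again. Let $p,q,u$ be Kirchhoff vertices. The edges $sq$, $up$, $ut$, $pt$ have capacity 1, and $qp$, $qw$, $wu$ have capacity 3. The vertex $q$ prefers $qp$, and both $u$ and $p$ prefer $up$. The edges $qp$ and $ut$ have price 1, and the others have price zero.

For $0\le\xi<1$, send $\xi$ along $(s,q,w,u,p,t)$ and $1-\xi$ along $(s,q,p,t)$. This flow is stable and costs $1-\xi$.

A stable flow of cost zero would have to saturate $sq$, since otherwise $(s,q,w,u,t)$ is open. It would then have $(x_w,y_w)=(1,1)$. This point is on the vertical piece, so $(w,u,t)$ is open. The infimum of the cost is thus zero and is not attained. This is why we work with the decision problem and with strict bounds.

**Example 2 (reading two digits).** Let $g^0(x)=g^1(x)=2x$, $x_0=y_0=0$, $\lambda=7$ and $\nu=2$. In units of $(D+1)\delta$, we have $b_1=7$ and $b_2=49$. The assignment $(0,1)$ sends 7 units to $u_2^0$ and 49 units to $u_2^1$.

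The vertex $u_2^0$ fills only its low edge. The vertex $u_2^1$ fills its low edge and its block, including the cross edge. So $u_1^1$ receives 7 units, all taken by its toll. The vertex $u_1^0$ receives 14 units, which fill its toll edge and its block.

The feedback edges carry $3.5$ units to $p^0$ and $24.5$ units to $p^1$. Equal amounts are displaced onto the edges $q^\sigma w^\sigma$. The two amplifiers double them, restoring 7 and 49.
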